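# The Horizon of Pre-Training: Quantifying How Tasks, Context and KL Shift Govern In-Context Learning of Finite-Dimensional Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian accounts of in-context learning (ICL) often give the model exact knowledge of the distribution of latent concepts. A real model sees $H$ tasks with $m$ examples each. It is then prompted with $n$ examples, possibly far more than $m$, from a task distribution at KL divergence $\kappa$ from the pre-training one. We determine how closely any learner can match the ideal Bayes predictor, when examples are i.i.d. given the concept and the concept family is known and has Hellinger doubling dimension $d$. With $L=\min\{m,\log H\}$, the minimax gap in total variation has order

$$\min\Big\{\frac{\kappa}{\sqrt{mL}},\sqrt{\frac{\kappa}{n}}\Big\}+\frac{1}{\sqrt n}\,e^{-\Theta(mL/n)}.$$

The upper bound holds for $n\ge m$ and $H\ge\max\{3,m^d\}$. It needs no smoothness, and its constants are polynomial in $d$. The lower bound holds for $n\ge Cm$ and $\kappa\le n$ if the family contains a regular analytic curve, which must be polynomial when $\log H>m$. Topic models qualify. Under these conditions, pre-training improves the order of the worst-case gap exactly when $n\ll mL/(1+\kappa)$. The main tool is a reverse data-processing inequality that bounds the distance between two mixtures on $n$ examples by a power of their distance on $m$ examples, with a floor of $e^{-m}$.

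## 1 Introduction

Pre-trained language models can solve a new task from examples placed in the prompt. Song et al. (2025) ask how this ability depends on four quantities: the number of pre-training tasks, the number of samples per task, the context length, and the KL divergence between pre-training and query tasks. They also stress that a real prompt is a stack of sequences. Such a stack can be longer than anything seen in pre-training, and then it is unclear whether pre-training even determines the right answer. Three lines of work bear on this question.

The first line treats the model as an exact Bayesian (Xie et al., 2022; Song et al., 2025). It gives conditions under which the context identifies the concept, assuming that pre-training has fully succeeded.

The second line bounds the distance between a trained model and the Bayes predictor. Wakayama and Suzuki (2026) do this for uniform-attention Transformers, and Ma et al. (2025) allow a $\chi^2$ shift of the task distribution. These results, like the few-shot risk bounds of Liu et al. (2026), concern prompts no longer than those used in pre-training.

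The third line asks what short samples reveal about a mixing distribution. For coin tosses, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rate $(m\min\{m,\log H\})^{-1/2}$ when $H$ is large enough relative to $m$. The scale $mL$ below thus originates in their work. Bogdanov et al. (2019) show that long exchangeable bit strings that agree exactly on $m$ coordinates are within $O(n^{3/2})e^{-\Omega(m^2/n)}$ on $n$ coordinates. Li et al. (2015) treat finite alphabets, and Yang et al. (2015) treat noiseless VC classes. Each argument relies on the special structure of its model.

**Our Contribution:** We work with i.i.d. examples and a known concept family of finite Hellinger doubling dimension $d$.

**(1)** For every such family, we prove that agreement of two mixtures on $m$ examples forces agreement on many more (Theorem 1). The loss in the exponent is polynomial in $d$, and a loss of order $d/\log d$ is unavoidable.

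**(2)** We bound the minimax gap to the Bayes predictor in terms of all four quantities, for $n\ge m$ and $H\ge\max\{3,m^d\}$. For families containing a suitable curve, with $n\ge Cm$ and $\kappa\le n$, we prove a matching lower bound for every learner (Theorem 2). The bounds differ only in constants, including the one in the exponent.

**(3)** In that range we identify a *horizon* of order $m\min\{m,\log H\}/(1+\kappa)$, beyond which pre-training does not improve the order of the worst-case gap. This applies to the topic–class model of Song et al. with arbitrary topic proportions (Claim 1).

## 2 The Framework: Modeling Pre-Training and Prediction

### 2.1 Modeling the data

An example is a sequence $s$ in a standard Borel space $\mathcal S$. A concept $\theta\in\mathbf\Theta$ is identified with its law $P_\theta$ on $\mathcal S$, which has density $p_\theta$. The tokens within a sequence may depend on each other arbitrarily. We write $h(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$ for the Hellinger distance and $\mathrm{TV}$ for total variation, so $\mathrm{TV}\le h$. For a prior $\pi$ on $\mathbf\Theta$, let

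$$P_\pi^n=\int P_\theta^{\otimes n}\,d\pi(\theta).$$

**Pre-training data.** The datasets $R_1,\dots,R_H$ are independent draws from $P_\pi^m$. The prior $\pi$ is arbitrary and unknown.

**Prompt.** Independently, a query concept $\theta^*$ is drawn from an unknown prior $\pi_{\rm q}$ with $\mathrm{KL}(\pi_{\rm q}\|\pi)\le\kappa$. The context $s_1,\dots,s_n$ and the query $s_{\rm q}=(X_{\rm q},y_{\rm q})$ are i.i.d. from $P_{\theta^*}$.

### 2.2 Modeling prediction

A model that had learned $\pi$ exactly would assign to the query the law

$$q_\pi(\cdot\mid s_{1:n})=\mathbb E_\pi[P_\theta\mid s_{1:n}].$$

We call this the *ideal predictor*. A *learner* is any measurable rule $\widehat q(\cdot\mid R_{1:H},s_{1:n})$. It may know $\mathbf\Theta$, but not $\pi$ or $\pi_{\rm q}$. The minimax gap is

$$\mathcal G=\inf_{\widehat q}\ \sup_{\pi,\pi_{\rm q}:\ \mathrm{KL}(\pi_{\rm q}\|\pi)\le\kappa}\ \mathbb E\,\mathrm{TV}(\widehat q,q_\pi).$$

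Throughout, $H\ge3$ and $L=\min\{m,\log H\}$.

**Remark 1.** Suppose $y_{\rm q}$ takes finitely many values, and fill the mask with its most likely value under $\widehat q$ given $X_{\rm q}$. The error probability exceeds the optimum for $\theta^*$ by at most

$$2\,\mathrm{TV}(\widehat q,P_{\theta^*})\le2\,\mathrm{TV}(\widehat q,q_\pi)+2\,\mathrm{TV}(q_\pi,P_{\theta^*}).$$

Bayesian theories of ICL study the second term. The gap measures the first.

### 2.3 Comparing with the existing analysis

Our $m$ is the $n_1$ of Song et al. Their Theorem 1 assumes that $\theta^*$ is the concept closest on average to the pre-training concepts. It gives a sufficient condition for correct prediction, in which $m$ and $H$ enter only through $mH$. Their divergences compare individual concepts, whereas $\kappa$ compares distributions over concepts. We make no assumption on the position of $\theta^*$, and we require the prior to be learned. The roles of $m$ and $H$ then turn out to be very different.

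## 3 A Statistical Model: Topics and Classes

Each sequence has $N$ tokens, and each token has a topic and a class. A concept is any probability vector over $T\ge2$ topics, and the topics of the tokens are drawn independently from it. The classes are independent of the topics and follow the rule of Song et al.: the first class is uniform, and each later class repeats it with a fixed probability and is otherwise uniform on the remaining classes.

**Claim 1.** *There is $C=C(T,N)$ such that the following holds for $H\ge(2m)^C$ and $n\ge Cm$.*

*If $\kappa=0$, then*

$$\frac{e^{-CmL/n}}{C\sqrt n}\le\mathcal G\le\frac{Ce^{-mL/(Cn)}}{\sqrt n}.$$

*If $1\le\kappa\le n$, then $\mathcal G$ is within a factor $C$ of $\min\{\kappa/\sqrt{mL},\sqrt{\kappa/n}\}$.*

**Remark 2.** With no shift and $\log H\le m$, the gap scales as $n^{-1/2}H^{-\Theta(m/n)}$. The data-scaling exponent is therefore proportional to the ratio of training length to context length. With $\kappa\ge1$, the gap stays at order $\kappa/\sqrt{mL}$ until $n$ reaches order $mL/\kappa$.

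## 4 Generalized Case: Quantifying the Reach of Pre-Training

**Assumption 1** (Finite dimension). *The space $(\mathbf\Theta,h)$ is compact, and for some $d\ge1$ every ball can be covered by at most $2^d$ balls of half its radius.*

This requires no parametrization, smoothness or common support. The next assumption is used only for lower bounds.

**Assumption 2** (A regular curve). *The family contains a non-constant curve of laws $P_t$, with $t$ in an open interval, such that $t\mapsto\sqrt{p_t}$ is real-analytic into $L^2$ and $\mathrm{KL}(P_t\|P_{t'})\le B(t-t')^2$ for some $B$.*

We call the curve *polynomial* if $p_t$ is a polynomial in $t$ with coefficients in $L^1$.

**Theorem 1** (Reverse data processing). *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, and let $\Gamma=(2d)^{C_0}$. For all priors $\pi,\pi'$ on $\mathbf\Theta$ and all $n\ge m\ge1$,*

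$$\mathrm{TV}(P_\pi^n,P_{\pi'}^n)\le11\Big(\mathrm{TV}(P_\pi^m,P_{\pi'}^m)+e^{-m}\Big)^{m/(\Gamma n)}.$$

**Remark 3.** Any prior on $\mathbf\Theta$ that fits the pre-training law to accuracy $\varepsilon$ therefore also fits the law of prompts of length $n\ll m\min\{m,\log(1/\varepsilon)\}/\Gamma$. It does not matter how that prior was found.

For $\gamma>0$, define

$$\Psi_\gamma=\min\Big\{\frac{\kappa}{\sqrt{mL}},\sqrt{\frac\kappa n}\Big\}+\frac{e^{-\gamma mL/n}}{\sqrt n}.$$

**Theorem 2** (Minimax gap).

*(a) Suppose Assumption 1 holds, $H\ge m^d$ and $n\ge m$. Then $\mathcal G\le\Gamma'\,\Psi_{1/\Gamma'}$ for all $\kappa\ge0$, where $\Gamma'=(2d)^{C_0'}$ and $C_0'$ is absolute. A single learner attains this bound for all $\kappa$.*

*(b) Suppose Assumption 2 holds, and either $\log H\le m$ or the curve is polynomial. There is a constant $C$, depending only on the curve, such that $\mathcal G\ge\Psi_C/C$ whenever $n\ge Cm$ and $0\le\kappa\le n$.*

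*(c) In the setting of (b), suppose also that $\kappa\ge C\max\{1,mL/n\}$. Then there are two pairs $(\pi,\pi_{\rm q})$ with $\mathrm{KL}(\pi_{\rm q}\|\pi)\le\kappa$ such that*

$$\mathbb E\,\mathrm{TV}(q_\pi,P_{\theta^*})\le Ce^{-\kappa/C}/\sqrt n$$

*for both pairs, while every learner has $\mathbb E\,\mathrm{TV}(\widehat q,P_{\theta^*})\ge1/(C\sqrt n)$ for at least one of them.*

**Remark 4** (The horizon). Fix a family, and suppose the conditions of (a) and (b) both hold. Without pre-training, the minimax gap has order $\sqrt{(1+\kappa)/n}$. The upper bound is (7) below, and the lower bound follows from (b) with $m=2$, $H=3$. Theorem 2 gives

$$\frac{\mathcal G}{\sqrt{(1+\kappa)/n}}\to0\quad\Longleftrightarrow\quad\frac n{n^*}\to0,\qquad n^*=\frac{m\min\{m,\log H\}}{1+\kappa}.$$

More tasks extend the horizon only logarithmically, and never beyond order $m^2$. A shift divides it by $1+\kappa$. Part (c) shows that for large $\kappa$ the loss past the horizon is also a loss against the true concept: knowing $\pi$ would help greatly, but pre-training cannot supply that knowledge.

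## Appendix A: Justification of Assumptions, and Cited Tools

**Remark 5** (Examples). Every finite family satisfies Assumption 1 with $d=\max\{1,\log_2|\mathbf\Theta|\}$. Consider next linear regression in $\mathbb R^p$ with standard Gaussian inputs and noise, and weights $\|w\|\le1$. The Hellinger affinity is $(1+\|w-w'\|^2/4)^{-1/2}$, so $d=O(p)$. The curve $w=te_1$ satisfies Assumption 2.

**Remark 6** (The dimension must appear). Take a prime $q\in[4(m+1)^2,8(m+1)^2]$. For each polynomial $g$ over $\mathbb F_q$ of degree at most $m$, let $P_g$ be uniform on its graph. This family has $d=O(m\log(2m))$. The uniform priors on degree $\le m-1$ and on degree $\le m$ give the same law to $m$ examples. On $m+1$ examples they are at distance at least $3/4$, because the inputs are distinct with probability at least $7/8$. So Theorem 1 requires $\Gamma\gtrsim d/\log d$.

Symbols introduced in an appendix are local to it. Constants $C,c$ are absolute unless stated otherwise. We use four standard facts.

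**Fact 1** (Le Cam, 1973; Birgé, 2006). Under Assumption 1, for each $n$ there is an estimator $\tilde\theta:\mathcal S^n\to\mathbf\Theta$ with finite range such that $P_\theta^{\otimes n}\big(nh^2(\tilde\theta,\theta)>C(d+u)\big)\le e^{-u}$ for all $\theta$ and all $u\ge0$. By integration, for an absolute $c_0\in(0,1]$,

$$\mathbb E_\theta\exp\big(c_0nh^2(\tilde\theta,\theta)\big)\le e^d.\tag{1}$$

**Fact 2** (Minimum-distance estimation; Devroye and Lugosi, 2001). Let $\mathcal F$ consist of all mixtures of $M$ fixed densities. From $H$ i.i.d. samples of any density $f$, one can select $\widehat f\in\mathcal F$ with

$$\mathbb E\,\mathrm{TV}(\widehat f,f)\le3\inf_{g\in\mathcal F}\mathrm{TV}(g,f)+C\sqrt{M/H}.$$

**Fact 3** (Carathéodory). If $1+\sum_{j\ge1}c_jz^j$ is holomorphic with positive real part on the unit disc, then $|c_j|\le2$.

**Fact 4** (Donsker–Varadhan). For bounded $f$, $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$.

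## Appendix B: Proof of Theorem 1

The plan is to simulate any test on $n$ examples by a signed statistic of $m$ examples whose magnitude is controlled. We expand the test around a nearby concept, and we find that concept using low-degree polynomials.

### B.1 Reduction to polynomial approximation

Fix an integer $b\ge1$ and group the examples into blocks of $b$. Put $Q_\theta=P_\theta^{\otimes b}$ and $\varrho=\sqrt b\,h$. Since $h^2(Q_\theta,Q_{\theta'})=2-2(1-h^2(\theta,\theta')/2)^b$,

$$\tfrac12\min\{\varrho(\theta,\theta'),1\}\le h(Q_\theta,Q_{\theta'})\le\varrho(\theta,\theta').\tag{2}$$

Balls in $\mathbf\Theta$ refer to $\varrho$ in this appendix. For $r\le R$, a ball of radius $R$ is covered by at most $(2R/r)^d$ balls of radius $r$.

A *block polynomial of size $\sigma$* is a function $F(\theta)=\int\psi\,dQ_\theta^{\otimes D}$ with $D\le\sigma$ and $\|\psi\|_\infty\le e^\sigma$. An ordinary polynomial has size $\sigma$ if its degree is at most $\sigma$ and its absolute coefficients sum to at most $e^\sigma$. Three rules follow directly:

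- Sizes add under multiplication.
- Summing at most $e^\tau$ terms adds at most $\tau$ to the size.
- Substituting block polynomials of size $\sigma'\ge1$ into an ordinary polynomial of size $\sigma$ gives size $2\sigma\sigma'$.

**Proposition 1.** *Let $1\le k\le M$ be integers, let $\phi$ be a $[0,1]$-valued function of $M$ blocks, and let $f(\theta)=\int\phi\,dQ_\theta^{\otimes M}$. There is a block polynomial $F$ of size $\Gamma_0\sqrt{Mk}$ with $\sup_{\mathbf\Theta}|F-f|\le e^{-k}$, where $\Gamma_0=(2d)^C$.*

*Proof of Theorem 1 from Proposition 1.* Take $\Gamma\ge16\Gamma_0^2$. Define $\Lambda\le m$ by $e^{-\Lambda}=\mathrm{TV}(P^m_\pi,P^m_{\pi'})+e^{-m}$, and set $k=\lfloor m\Lambda/(\Gamma n)\rfloor$. If $k\le0$, the claimed bound exceeds $1$.

Otherwise set $b=\lfloor m/\Lambda\rfloor$ and $M=\lceil n/b\rceil$. Then

$$2k\le\Lambda\le M\le4n\Lambda/m,\qquad\Gamma_0\sqrt{Mk}\le\Lambda/2.$$

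Apply Proposition 1 to the indicator of any event in $\mathcal S^n$. The resulting statistic uses at most $b\Lambda/2\le m$ examples and is bounded by $e^{\Lambda/2}$. Hence

$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le2e^{-k}+2e^{\Lambda/2}e^{-\Lambda}\le4e^{-k}\le11e^{-m\Lambda/(\Gamma n)}.\qquad\square$$

### B.2 Separating two distributions

An ordinary test needs order $\delta^{-2}$ samples to separate laws at Hellinger distance $\delta$. The next lemma does it with a bounded polynomial of degree of order $\delta^{-1}$. The idea comes from quantum testing and mean estimation (Belovs, 2019; Kothari and O'Donnell, 2023), through the polynomial method (Beals et al., 2001). We give a direct proof. Write $Qv=\int v\,dQ$.

**Lemma 1.** *Let $h(Q_0,Q_1)\ge\delta$, where $0<\delta\le1$. There is a function $x(Q)\in[-\frac12,\frac12]$, defined for all laws $Q$ of a block, such that*

$$|x(Q_0)-x(Q_1)|\ge\tfrac15,\qquad|x(Q)-x(Q')|\le4h(Q,Q')/\delta.$$

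*For $0<\eta\le\frac12$, it is uniformly within $\eta$ of a block polynomial of size $C\delta^{-1}\log(1/\eta)$.*

*Proof.* Let $q_0,q_1$ be the densities, and let $\ell=(q_1-q_0)/(q_1+q_0)$, with $0/0=0$. Then $\Delta=\int\ell^2(q_0+q_1)$ lies in $[\delta^2,2]$. Define

$$v=1+(\ell^2+i\ell)/\Delta,\qquad x(Q)=\operatorname{Im}\frac1{Qv}.$$

Since $\operatorname{Re}Qv\ge1$, we have $|x|\le\frac12$. The numbers $Q_1v$ and $Q_0v$ have real parts in $[1,2]$ and imaginary parts $\frac12$ and $-\frac12$. So $|x(Q_0)-x(Q_1)|\ge4/17$.

Next, $\operatorname{Re}v\le3/\Delta$ and $\ell^2/\Delta\le\operatorname{Re}v$, so

$$|v|^2\le4\delta^{-2}\operatorname{Re}v.\tag{3}$$

By Cauchy–Schwarz,

$$|Qv-Q'v|\le2\delta^{-1}h(Q,Q')\big(|Qv|^{1/2}+|Q'v|^{1/2}\big).$$

Dividing by $|Qv||Q'v|$ gives the Lipschitz bound.

Put $\epsilon=\delta/2$, $u=\epsilon v$ and $\omega=(u-1)/(u+1)$. Both $1$ and, by (3), $|u|^2$ are at most $\operatorname{Re}u/\epsilon$. Therefore $1-|\omega|^2=4\operatorname{Re}u/|1+u|^2\ge\epsilon$, which gives $|\omega|\le e^{-\epsilon/2}$. The function

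$$\Phi(z)=\Big(Q\,\frac{1+z\omega}{1-z\omega}\Big)^{-1}=1+\sum_{j\ge1}c_j(Q)z^j$$

has positive real part on $|z|<e^{\epsilon/2}$. Fact 3 gives $|c_j(Q)|\le2e^{-j\epsilon/2}$. Since $1/Qv=\epsilon\Phi(1)$, truncating after $j=D$ causes an error of at most $4e^{-D\epsilon/2}$. Finally,

$$c_j(Q)=\sum_{l\ge1}(-2)^l\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}\ \prod_{r=1}^lQ(\omega^{j_r})$$

is the expectation of a function of $j$ blocks bounded by $3^j$. Take imaginary parts and $D=\lceil2\epsilon^{-1}\log(4/\eta)\rceil$. $\square$

### B.3 Combining exponentially many tests

Locating a concept involves $2^{O(d)}$ pairwise tests, and running them one after another would cost a factor exponential in $d$. To avoid this, we adapt the probabilistic polynomials for OR (Beigel et al., 1991; Tarui, 1993) to real inputs, using exponential shifts as in Miller et al. (2015).

Let $s$ be an integer larger than a suitable absolute constant. Call a set $A\subset[-1,1]^K$ *$s$-small* if it is covered by at most $e^s$ sup-norm balls of radius $s^{-5}$.

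**Lemma 2.** *Let $A$ be $s$-small, $K\le e^s$ and $k\ge1$. There is a polynomial $Z$ of size $s^Ck$ such that, for all $x\in A$:*

- $0\le Z(x)\le1$;
- $Z(x)\ge1-e^{-k}$ *if* $\max_jx_j\le-s^{-2}$;
- $Z(x)\le e^{-k}$ *if* $\max_jx_j\ge0$.

*Proof.* **Step 1: creating a gap.** Put $\beta=s^{-6}$. For a vector $z$, let $z_{(1)}\ge z_{(2)}\ge\cdots$ be its sorted coordinates, with $z_{(i)}=-\infty$ for $i>K$. We claim that there is $\xi\in[0,s^{-2}/2]^K$ such that for every $x\in A$, the vector $z=x+\xi$ satisfies

$$z_{(i)}-z_{(i+1)}\ge3\beta\quad\text{for some }i\le\min\{s,K\}.\tag{4}$$

This is trivial if $K\le s$. Otherwise, draw the $\xi_j$ independently from the exponential law with mean $s^{-4}$. Fix a center $c$ of the cover and let $z=c+\xi$. For every real $v$,

$$\Pr(v<z_j\le v+s^{-4}/8)\le\tfrac18\Pr(z_j>v).$$

Condition on the set of indices of the $s$ largest coordinates and on the values of all the others. The $s$ largest are then independent, each conditioned to exceed $z_{(s+1)}$. Thus

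$$\Pr\big(z_{(1)}-z_{(s+1)}\le s^{-4}/8\big)\le8^{-s}.$$

Also $\Pr(\max_j\xi_j>s^{-2}/2)\le e^{s-s^2/2}$. By a union bound, some $\xi$ avoids all these events for all centers. Every $x\in A$ then has $z_{(1)}-z_{(s+1)}\ge s^{-4}/8-2s^{-5}\ge3s\beta$, which gives (4).

**Step 2: the polynomial.** Let $\epsilon=e^{-s^9k}$ and $q=\lceil32\beta^{-2}\log(1/\epsilon)\rceil$. Define the polynomial

$$g(u)=\Pr\big(\mathrm{Bin}(q,\tfrac12+\tfrac u8)>q/2\big),\qquad|u|\le4.$$

It takes values in $[0,1]$. By Hoeffding's inequality, $g\le\epsilon$ for $u\le-\beta$ and $g\ge1-\epsilon$ for $u\ge\beta$. With $V=\beta\mathbb Z\cap[-s^{-2}/4,2]$, set

$$Y_v=\sum_{j=1}^Kg(x_j+\xi_j-v),\qquad Z=\prod_{v\in V}\prod_{l=1}^s(1-Y_v/l)^2.$$

Each $g(x_j+\xi_j-v)$ has size $q$, and $|V|\le3s^6$. So $Z$ has size $s^Ck$.

**Step 3: its values.** Fix $x\in A$ and let $i$ be the first index satisfying (4). Choose $v^*\in\beta\mathbb Z$ in $[z_{(i)}-2\beta,\,z_{(i)}-\beta]$. Then $i$ coordinates of $z$ are at least $v^*+\beta$, and the others are at most $v^*-\beta$.

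If $v^*\in V$, then $|Y_{v^*}-i|\le K\epsilon$. Every factor $1-Y_v/l$ has modulus at most $K$, so

$$0\le Z\le(K\epsilon)^2K^{2s|V|}\le e^{-k}.$$

Otherwise $v^*<\min V$, so every $Y_v$ lies in $[0,s+1]$. For $Y\in[j,j+1]$ with $0\le j\le s$, we have $\prod_{l=1}^s|l-Y|\le j!\,(s-j)!\le s!$. Hence $0\le Z\le1$ in this case too.

If $\max_jx_j\ge0$, then $v^*\ge-(3s+2)\beta\ge-s^{-2}/4$, so the first case applies. If $\max_jx_j\le-s^{-2}$, then every $Y_v\le K\epsilon$, and $Z\ge1-2s|V|K\epsilon\ge1-e^{-k}$. $\square$

**Lemma 3.** *Let $A$ be $s$-small, $2K\le e^s$ and $k\ge1$. There are at most $2^{5s^2}$ points $y_\alpha$ and polynomials $w_\alpha$ of size $s^Ck$, with $\sum_\alpha w_\alpha\equiv1$, such that the following holds. For $x\in A$, the vector $(w_\alpha(x))_\alpha$ is a probability vector, and it gives mass at most $e^{-k}$ to $\{\alpha:\|x-y_\alpha\|_\infty>1/20\}$.*

*Proof.* Given $y\in[-1,1]^K$, $\tau\in[0,1]$ and a set $I$ of signed coordinates, let $M_I=\max_{(j,\pm)\in I}\pm(x_j-y_j)$. Apply Lemma 2, with $k+s$ in place of $k$, to the image of $A$ under

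$$x\mapsto\big((\pm(x_j-y_j)-\tau)/3\big)_{(j,\pm)\in I}.$$

A *question* is a coin that answers "yes" with probability $1-Z$. Except with probability $e^{-k-s}$, the answer is correct, in the sense that "yes" implies $M_I\ge\tau-3s^{-2}$ and "no" implies $M_I<\tau$.

We run a halving algorithm (Littlestone, 1988). The initial candidates are the centers of the cover, projected into the cube. Each round has three steps.

1. Let $y$ be a coordinatewise median of the candidates. Ask the question with all signed coordinates and $\tau=1/20$. On "no", output $y$. On "yes", lower $\tau$ by $3s^{-2}$.
2. Split $I$ in half and ask about the first half. On "yes", keep that half and lower $\tau$ by $3s^{-2}$. On "no", keep the other half. Repeat until a single $(j,\pm)$ remains, which takes at most $2s$ questions.
3. Delete all candidates $c$ with $\pm(c_j-y_j)\le0$. This removes at least half of them. If none remain, output $0$.

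There are at most $2s$ rounds and at most $5s^2$ questions. All answers are correct except with probability $5s^2e^{-k-s}\le e^{-k}$.

When they are correct, step 2 preserves $M_I\ge\tau$, so it ends with

$$\pm(x_j-y_j)\ge\tfrac1{20}-3(2s+1)s^{-2}>s^{-5}.$$

A candidate within $s^{-5}$ of $x$ is therefore never deleted. So the algorithm stops in step 1, with $\|x-y\|_\infty<1/20$.

Let $\alpha$ range over the complete answer sequences, let $y_\alpha$ be the output, and let $w_\alpha$ be the product of the corresponding factors $Z$ and $1-Z$. $\square$

**Lemma 4.** *There is an absolute $C_1\ge1$ with the following property. Let $\rho\ge2$, $0<\delta\le1$, $k\ge1$ and $a=(2d\log_2\rho)^{C_1}$. For every ball $\mathcal B$ of radius $\rho\delta$, there are at most $e^a$ concepts $\theta_\alpha\in\mathcal B$ and block polynomials $w_\alpha$ of size $ak/\delta$ such that:*

- *on $\mathbf\Theta$, we have $\sum_\alpha w_\alpha=1$ and $\sum_\alpha|w_\alpha|\le e^{ak}$;*
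- *for $\theta\in\mathcal B$, the vector $(w_\alpha(\theta))_\alpha$ is a probability vector with mass at most $e^{-k}$ on $\{\alpha:\varrho(\theta,\theta_\alpha)>\delta\}$.*

*Proof.* Assume that $\mathcal B$ has diameter greater than $\delta$, since otherwise one concept suffices. Take $s=\lceil C(d\log_2\rho)^2\rceil$, with $C$ large enough that $2(2000\rho)^{2d}\le e^s$ and $(64\rho s^5)^d\le e^s$.

Cover $\mathcal B$ by at most $(2000\rho)^d$ balls of radius $\delta/1000$. For each pair of centers at distance at least $\delta/2$, inequality (2) lets us apply Lemma 1 with $\delta/4$ and $\eta=s^{-5}/2$. Collect the resulting block polynomials into a map $x:\mathbf\Theta\to[-1,1]^K$, where $2K\le e^s$.

This map is within $\eta$ of a $(16/\delta)$-Lipschitz map. Covering $\mathcal B$ at radius $\delta s^{-5}/32$ shows that $x(\mathcal B)$ is $s$-small. Moreover, if $\theta,\theta'\in\mathcal B$ and $\varrho(\theta,\theta')>\delta$, then

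$$\|x(\theta)-x(\theta')\|_\infty\ge\tfrac15-\tfrac{32}{1000}-2\eta>\tfrac1{10}.$$

Substitute $x(\theta)$ into the polynomials that Lemma 3 gives for $x(\mathcal B)$. Choose $\theta_\alpha\in\mathcal B$ with $\|x(\theta_\alpha)-y_\alpha\|_\infty\le1/20$ if possible, and arbitrarily otherwise. The last display gives the second property. The first holds because $x(\theta)$ lies in the cube for every $\theta\in\mathbf\Theta$. The size bound follows from the substitution rule. $\square$

### B.4 Approximation near a known concept

In the setting of Proposition 1, put $\delta_0=\sqrt{k/M}$.

**Lemma 5.** *For each $\theta_0$ there is a block polynomial $F$ of size $32\sqrt{Mk}$ such that $|F-f|\le e^{-4k}$ within distance $\delta_0$ of $\theta_0$, and $|F-f|\le(2R)^{60k}$ within distance $R\delta_0$, for every $R\ge1$.*

*Proof.* Write $Q=Q_\theta$ and $Q_0=Q_{\theta_0}$, with densities $q$ and $q_0$, and let $\zeta=\sqrt q-\sqrt{q_0}$. For complex $z$,

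$$q_0+z(q-q_0)=(\sqrt{q_0}+z\zeta)^2+(z-z^2)\zeta^2.$$

Since $\langle\sqrt{q_0},\zeta\rangle=-\|\zeta\|_2^2/2$, this function has $L^1$ norm at most $1+2(|z|+|z|^2)\varrho^2(\theta,\theta_0)$. Hence

$$G(z)=\int\phi\,d\big(Q_0+z(Q-Q_0)\big)^{\otimes M}=\sum_jc_j(\theta)z^j$$

satisfies $|G(z)|\le\exp\big(2M(|z|+|z|^2)\varrho^2\big)$ and $G(1)=f(\theta)$. Set $F=\sum_{j\le30k}c_j$.

If $\varrho\le\delta_0$, Cauchy's estimate on $|z|=2$ gives $|F-f|\le2^{-30k}e^{12k}\le e^{-4k}$. If $\varrho\le R\delta_0$, the estimate on $|z|=R^{-2}$ gives $|c_j|\le e^{4k}R^{2j}$. Then

$$|F-f|\le1+(30k+1)e^{4k}R^{60k}\le(2R)^{60k}.$$

Finally, $c_j$ is the expectation of a function of $j$ blocks bounded by $\binom Mj2^j$. The size bound follows from $\sum_{j\le30k}\binom Mj2^j\le(M/k)^{30k}e^{2k}$ and $k\log(M/k)\le\sqrt{Mk}$. $\square$

### B.5 Proof of Proposition 1

Choose $\rho=(2d)^C$ large enough that $\rho\ge8a$, where $a=(2d\log_2\rho)^{C_1}$. Put

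$$\delta_j=\rho^j\delta_0,\qquad\mu_j=100k(4a)^j\log(2\rho),$$

and let $J$ be the first index with $\delta_J>1$. For each $j\le J$ and each center $\theta_0$, we construct a block polynomial $F_{j,\theta_0}$ of size $\sigma_j$ such that

$$|F_{j,\theta_0}-f|\le(2-2^{-j})e^{-4k}\quad\text{within distance }\delta_j\text{ of }\theta_0,\tag{5}$$

$$|F_{j,\theta_0}-f|\le e^{\mu_j}R^{60k}\quad\text{within distance }R\delta_j,\text{ for all }R\ge1.\tag{6}$$

Lemma 5 gives the case $j=0$. For $j<J$, apply Lemma 4 to the ball of radius $\delta_{j+1}$ around $\theta_0$, with $\delta=\delta_j$ and with $2\mu_j$ in place of $k$. Define

$$F_{j+1,\theta_0}=\sum_\alpha w_\alpha F_{j,\theta_\alpha}.$$

A concept within $R\delta_{j+1}$ of $\theta_0$ is within $2\rho R\delta_j$ of every $\theta_\alpha$. Also $(2\rho)^{60k}\le e^{0.6\mu_j}$. The error at such a concept is therefore at most

$$e^{2a\mu_j}e^{\mu_j}(2\rho R)^{60k}\le e^{\mu_{j+1}}R^{60k},$$

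which proves (6). Inside the ball the weights are probabilities, so the bound in (5) increases by at most

$$e^{-2\mu_j}e^{\mu_j}(2\rho)^{60k}\le e^{-0.4\mu_j}\le2^{-j-1}e^{-4k}.$$

This proves (5).

We may take $\sigma_{j+1}=\sigma_j+3a\mu_j/\delta_j$. Since $\mu_j/\delta_j\le100\cdot2^{-j}\log(2\rho)\sqrt{Mk}$, we get $\sigma_J\le(2d)^C\sqrt{Mk}$.

It remains to choose the center. Compute the estimator $\tilde\theta$ of Fact 1 from $\lceil(d+\sigma_J+4k)/c_0\rceil$ blocks. Then evaluate the statistic defining $F_{J,\tilde\theta}$ on fresh blocks. Its expectation $F$ is a block polynomial of size $(2d)^C\sqrt{Mk}$. By (1), $\Pr(\varrho(\tilde\theta,\theta)>1)\le e^{-\sigma_J-4k}$. Therefore

$$|F-f|\le2e^{-4k}+(1+e^{\sigma_J})e^{-\sigma_J-4k}\le e^{-k}.\qquad\square$$

## Appendix C: Proof of Theorem 2

### C.1 Part (a)

**Step 1: fitting the pre-training law.** Let $\epsilon=3H^{-1/(4d)}$. Since $\mathbf\Theta$ has diameter at most $\sqrt2$, it has an $(\epsilon/\sqrt m)$-net of size at most $(3\sqrt m/\epsilon)^d\le H^{3/4}$. Rounding $\pi$ to this net changes $P_\pi^m$ by at most $\epsilon$ in total variation. Fact 2 therefore gives a prior $\widehat\pi$ with

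$$\mathbb E\,\mathrm{TV}(P^m_\pi,P^m_{\widehat\pi})\le CH^{-1/(8d)}.$$

Put $\tau=\mathrm{TV}(P^{2n}_\pi,P^{2n}_{\widehat\pi})$. Theorem 1 and Jensen's inequality give

$$\mathbb E\tau\le Ce^{-k},\qquad k=\frac{mL}{16d\,\Gamma n}.$$

**Step 2: the learner.** Let $x=s_{1:n}$, and let $\widetilde P=P_{\tilde\theta(x)}$ be the estimate from Fact 1. Write $q=q_\pi$ and $q'=q_{\widehat\pi}$, and define

$$U=\mathrm{TV}(q,\widetilde P),\qquad U'=\mathrm{TV}(q',\widetilde P).$$

By (1) and convexity, $\mathbb E_\pi e^{c_0nU^2}\le e^d$ and $\mathbb E_{\widehat\pi}e^{c_0nU'^2}\le e^d$. By data processing, $\mathrm{KL}(P^n_{\pi_{\rm q}}\|P^n_\pi)\le\kappa$. So Fact 4 gives

$$\mathbb E_{\pi_{\rm q}}U\le\sqrt{(\kappa+d)/(c_0n)}.\tag{7}$$

If $k<8d$, output $\widetilde P$. For $\kappa\le8d$, the bound (7) is at most $C\sqrt{d/n}\,e^{-k/(8d)}$. For $\kappa>8d$, it is at most $C\sqrt{\kappa/n}$, which is at most $C\kappa/\sqrt{nk}$. Both bounds imply (a).

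Now let $k\ge8d$ and $r=\sqrt{2k/(c_0n)}$. Output $\widehat q=q'$ if $q'$ is defined and $U'\le r$. Otherwise output $\widetilde P$. The gap $G=\mathrm{TV}(\widehat q,q)$ always satisfies $G\le U+r$.

**Step 3: the gap without shift.** Condition on $\widehat\pi$. Let $\mu,\mu'$ be the densities of $P^n_\pi,P^n_{\widehat\pi}$. Let $A_x$ be the set where the density of $q(\cdot\mid x)$ exceeds that of $q'(\cdot\mid x)$, taken to be empty if either is undefined. On $2n$ examples, define

$$W=\frac1n\sum_{i=n+1}^{2n}\mathbf 1\{s_i\in A_x\}-\widetilde P(A_x).$$

Under either prior, $\mathbb EW^2\le1/n+d/(c_0n)\le r^2$. Likewise $\int\mu U^2\le r^2$ and $\int\mu'U'^2\le r^2$.

Let $g$ and $g'$ be the conditional means of $W$ given $x$ under the two priors. Where they are defined, $g-g'=\mathrm{TV}(q,q')$, $|g|\le U$ and $|g'|\le U'$. We have the identity

$$\int\min(\mu,\mu')(g-g')=\int W\,d(P^{2n}_\pi-P^{2n}_{\widehat\pi})-\int(\mu-\mu')_+\,g+\int(\mu'-\mu)_+\,g'.$$

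By Cauchy–Schwarz, the right side is at most $4r\sqrt\tau$. Also $P^n_{\widehat\pi}(U'>r)\le e^{d-2k}\le e^{-k}$. Hence

$$\begin{aligned}\int\mu G&\le\int(\mu-\mu')_+(U+r)+\int\min(\mu,\mu')\big[\mathrm{TV}(q,q')+U'\mathbf 1\{U'>r\}\big]\\&\le6r\sqrt\tau+re^{-k/2}.\end{aligned}$$

Averaging over the pre-training data gives $\mathbb E_\pi G\le Cre^{-k/2}$.

**Step 4: the gap with shift.** Take $\lambda=c_1\sqrt{nk}$, with $c_1$ a small absolute constant. Since $4\lambda U\le c_0nU^2+4\lambda^2/(c_0n)$,

$$\mathbb E_\pi e^{4\lambda G}\le\exp\Big(4\lambda r+\frac{4\lambda^2}{c_0n}+d\Big)\le e^{k/4}.$$

For $y\ge0$ we have $e^y-1\le\sqrt y\,e^{2y}$. So Cauchy–Schwarz gives

$$\mathbb E_\pi e^{\lambda G}-1\le\big(\lambda\,\mathbb E_\pi G\cdot e^{k/4}\big)^{1/2}\le Ce^{-k/10}.$$

Apply Fact 4 to the joint law of the pre-training data and the prompt:

$$\mathbb E_{\pi_{\rm q}}G\le C\,\frac{\kappa+e^{-k/10}}{\sqrt{nk}}.$$

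If $\kappa\le k$, then $\kappa/\sqrt{nk}\le\sqrt{\kappa/n}$, and (a) follows because $nk=mL/(16d\Gamma)$. If $\kappa>k$, then $G\le U+r$ and (7) give $\mathbb E_{\pi_{\rm q}}G\le C\sqrt{\kappa/n}\le C\kappa/\sqrt{nk}$, and (a) follows again. $\square$

### C.2 Two priors that pre-training cannot distinguish

We use Le Cam's method with moment matching, as in Vinayak et al. (2019). The priors have periodic holes, and each hole contains rare concepts that pre-training cannot locate. From here on, constants may depend on the curve.

There is an event $A$ for which the analytic function $u(t)=P_t(A)$ is not constant. Restrict and rescale the curve so that it is defined near $[-1,1]$, with $c\le|u'|\le C$ there.

The map $t\mapsto\sqrt{p_t}$ extends holomorphically to a complex neighborhood of $[-1,1]$. Its squared norm is smooth, is even in $\operatorname{Im}t$, and equals $1$ for real $t$. Thus $p_t$ extends holomorphically into $L^1$, with

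$$\|p_t\|_1\le1+C(\operatorname{Im}t)^2.\tag{8}$$

**Parameters.** We choose $a\in(0,1/10)$ small, then $C_*$ large, and finally the constant $C$ of the theorem large. Set

$$k=\Big\lceil C_*\max\Big\{1,\frac{mL}n\Big\}+\frac{a^2\kappa}{300}\Big\rceil,\qquad J=\big\lfloor a\sqrt{n/k}\big\rfloor,\qquad S=\frac n{J^2}.$$

Since $L\le m\le n/C$ and $\kappa\le n$, we have $J\ge12$. Consequently $k\le a^2S\le4k$.

**Construction.** Fix $\omega\in(0,a]$ and put $y_\pm=\cos(\pi/2\pm\omega)$. Lagrange interpolation at $k+1$ equally spaced nodes of $[\frac12,1]$ gives signed measures $\lambda_\pm$ on those nodes that reproduce evaluation at $y_\pm$ for all polynomials of degree at most $k$. Each has total variation norm at most

$$\sum_{i=0}^k\frac{(4k)^k}{i!\,(k-i)!}\le22^k.$$

The positive measures

$$\delta_{y_+}+(\lambda_--\lambda_+)^+\qquad\text{and}\qquad\delta_{y_-}+(\lambda_--\lambda_+)^-$$

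have equal moments of orders $0,\dots,k$. Rescale both to mass $1-e^{-S}$ and add $e^{-S}\delta_0$. The resulting probability measures $\sigma_\pm$ still have equal moments up to order $k$, and $\sigma_\pm(\{y_\pm\})\ge e^{-5k}$.

Draw $y\sim\sigma_\pm$ and an independent uniform $j\in\{0,\dots,J-1\}$. Let $\pi_\pm$ be the law of the concept with parameter

$$t=\cos\varphi,\qquad\varphi=(\arccos y+2\pi j)/J.$$

Call $t$ *light* if it comes from $y=0$. This is well defined because $y=\cos(J\arccos t)$. The light concepts have total mass $e^{-S}$.

**Lemma 6.** *The laws of $R_{1:H}$ under $\pi_+$ and $\pi_-$ are within $1/10$ in total variation.*

*Proof.* Averaging over $j$ shows that $\mathbb E\cos l\varphi=0$ unless $J$ divides $l$. For $l=iJ$, the quantity $\cos l\varphi$ is a polynomial of degree $i$ in $y$. So the two priors can differ on $\cos l\varphi$ only when $l=iJ$ with $i>k$.

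Let $\eta=c\sqrt{L/m}$, with $c$ small. By (8), the even periodic map $\varphi\mapsto p_{\cos\varphi}^{\otimes m}$ is holomorphic on $|\operatorname{Im}\varphi|\le\eta$, with $L^1$ norm at most $e^L$. Its $l$-th cosine coefficient therefore has norm at most $2e^{L-l\eta}$. With $E=Jk\eta$,

$$\mathrm{TV}(P^m_{\pi_+},P^m_{\pi_-})\le2e^L\sum_{i>k}e^{-iJ\eta}\le\frac{2k}E\,e^{L-E}.$$

Now $E\ge\frac{ac}2\sqrt{nkL/m}$. Hence $E\ge\sqrt k$, because $n\ge Cm$, and $E\ge\frac{ac}2\sqrt{C_*}\,L$, by the choice of $k$. For large $C_*$ the distance is thus at most $2Ee^{L-E}\le e^{-L}/10$. This proves the lemma when $L=\log H$.

Otherwise $L=m$ and the curve is polynomial, say of degree $\nu$. Then $Jk\ge\frac a2\sqrt{C_*}\,m\ge\nu m$. All cosine coefficients with $l>Jk$ vanish, so $P^m_{\pi_+}=P^m_{\pi_-}$. $\square$

**The posterior near a hole.** Put $\varphi_j=(\pi/2+2\pi j)/J$ and $\mathcal J=\{j:\varphi_j\in[\pi/3,2\pi/3]\}$, so that $|\mathcal J|\ge J/12$. For $j\in\mathcal J$, define

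$$t_j=\cos\varphi_j,\qquad t_j^\pm=\cos(\varphi_j\pm\omega/J).$$

Let $\alpha$ and $\alpha_\pm$ be the uniform priors on the $t_j$ and on the $t_j^\pm$. Then

$$\pi_\pm\ge\frac{e^{-S}}{12}\,\alpha,\qquad\pi_\pm\ge\frac{e^{-5k}}{12}\,\alpha_\pm,\qquad\Delta:=\min_{j\in\mathcal J}|u(t_j^+)-u(t_j^-)|\ge\frac{c\,\omega}J.\tag{9}$$

If $|\arccos t-\varphi_j|<\pi/(6J)$, then $|\cos(J\arccos t)|<\frac12$. The only support points of $\pi_\pm$ in that range are therefore $t_j$ and $t_j^\pm$. Every other support point satisfies $|u(t)-u(t_j)|\ge2r$, where $r=c_2/J$ and $c_2$ does not depend on $a$. For small $a$ we also have $|u(t_j^\pm)-u(t_j)|\le r/4$.

Let $\tilde u$ be the fraction of context examples that lie in $A$. Define

$$D_t=|u(t)-\tilde u|\,\mathbf 1\{|u(t)-\tilde u|\ge r/2\},\qquad\Phi_\pm=\mathbb E_{\pi_\pm}\big[r\mathbf 1\{t\text{ is light}\}+2D_t\mid s_{1:n}\big].$$

Whenever $|u(t)-u(t')|\ge r$, we have $|u(t)-u(t')|\le2D_t+2D_{t'}$. It follows that, for each $j\in\mathcal J$,

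$$\mathbb E_{\pi_\pm}\big[\,|u(t)-u(t_j^\pm)|\mid s_{1:n}\big]\le\Phi_\pm+2D_{t_j^\pm}.\tag{10}$$

Cauchy–Schwarz and Hoeffding's inequality give $\mathbb E_tD_t\le n^{-1/2}e^{-nr^2/4}$. Since $nr^2=c_2^2S$ and $J\le\sqrt n$,

$$\sup_t\mathbb E_tD_t+\mathbb E_{\pi_\pm}\Phi_\pm\le CJ^{-1}e^{-c_3S},\tag{11}$$

where $C$ and $c_3$ do not depend on $a$.

### C.3 Part (b)

Take $\omega=a$. Let $\mathcal E_j$ be the event that $|\tilde u-u(t_j)|<r/4$ and that, for both signs,

$$p_{t_j}^{\otimes n}\le e^{10(B+1)a^2S}\,p_{t_j^\pm}^{\otimes n}.$$

Under $t_j$, the positive part of each log-likelihood ratio has mean at most $Ba^2S+1\le(B+1)a^2S$. By Markov's inequality, each likelihood condition fails with probability at most $1/10$. By Chebyshev's inequality, the condition on $\tilde u$ fails with probability at most $4/(c_2^2S)$. So $\mathcal E_j$ has probability at least $3/4$ under $t_j$.

On $\mathcal E_j$ we have $D_{t_j^\pm}=0$. Combining (9)–(11) with the likelihood condition gives

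$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E_{t_j}\Big[|q_{\pi_\pm}(A)-u(t_j^\pm)|\,\mathbf 1_{\mathcal E_j}\Big]\le\frac CJ\,e^{(10B+15)a^2S-c_3S}\le\frac\Delta8.$$

For the last step, choose $a$ with $(10B+15)a^2\le c_3/2$, and then take $C_*$ large. It follows that

$$\mathbb E_\alpha|q_{\pi_+}(A)-q_{\pi_-}(A)|\ge\tfrac34\Delta-\tfrac14\Delta=\Delta/2.$$

For any pre-training data and any prompt, a learner's gaps to the two ideal predictors sum to at least $|q_{\pi_+}(A)-q_{\pi_-}(A)|$. Integrate this against $P_\alpha^n$ and against the common part of the two pre-training laws. By Lemma 6, for one of the two signs the expected gap on prompts from $\alpha$ is at least

$$\Delta/5\ge c\sqrt{k/n}.\tag{12}$$

We now choose the query prior in two ways.

*No shift.* Use the construction with $\kappa=0$, and take $\pi_{\rm q}=\pi_\pm$. These pairs are admissible for every $\kappa$. By (9) and (12),

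$$\mathcal G\ge ce^{-S}\sqrt{k/n}\ge cn^{-1/2}e^{-CmL/n}.\tag{13}$$

*Shift.* Take $\pi_{\rm q}=(1-w)\pi_\pm+w\alpha$, with $w=\min\{1,\kappa/(S+3)\}$. By (9) and convexity, $\mathrm{KL}(\pi_{\rm q}\|\pi_\pm)\le w(S+\log12)\le\kappa$. Since $\kappa\le Ck$ and $S\le Ck$, we have $w\ge c\kappa/k$. So (12) gives

$$\mathcal G\ge\frac{c\,\kappa}{\sqrt{n\max\{1,\kappa,mL/n\}}}.$$

If the maximum equals $\kappa$ or $mL/n$, this is at least $c\min\{\kappa/\sqrt{mL},\sqrt{\kappa/n}\}$. If it equals $1$, then (13) already gives $\mathcal G\ge c/\sqrt n\ge c\sqrt{\kappa/n}$. Averaging with (13) proves (b). $\square$

### C.4 Part (c)

Take $\omega=a/\sqrt S$, and use the pairs $(\pi_\pm,\alpha_\pm)$. Since $\kappa\ge C\max\{1,mL/n\}$, (9) gives $\mathrm{KL}(\alpha_\pm\|\pi_\pm)\le5k+3\le\kappa$.

By Pinsker's inequality, $\mathrm{TV}(P_t,P_{t'})\le C|u(t)-u(t')|$. Convexity and (9)–(11) then give

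$$\mathbb E\,\mathrm{TV}(q_{\pi_\pm},P_{\theta^*})\le CJ^{-1}e^{5k-c_3S}\le C\sqrt{S/n}\;e^{-c_3S/2}.$$

Since $S\ge\kappa/300$, this is the stated bound for the ideal predictor.

For each $j\in\mathcal J$, we have $\mathrm{KL}\big(P_{t_j^+}^{\otimes n}\|P_{t_j^-}^{\otimes n}\big)\le4Ba^2\le1/8$ when $a$ is small. So the two prompt laws are within $1/4$ in total variation. By Lemma 6, the joint laws of the pre-training data and the prompt have a common part of mass at least $1/2$.

The expected errors of any learner at $t_j^+$ and at $t_j^-$ therefore sum to at least $\Delta/2\ge ca/\sqrt n$. Averaging over $j$ proves (c). $\square$

## Appendix D: Proof of Claim 1

Put $\epsilon=\|\sqrt\theta-\sqrt{\theta'}\|_2$. The classes do not depend on $\theta$, so $h^2(\theta,\theta')=2-2(1-\epsilon^2/2)^N$. Hence $\epsilon\le h\le\sqrt N\epsilon$. A volume bound in $\mathbb R^T$ gives Assumption 1 with $d=T\log_2(1+4\sqrt N)$.

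Consider $\theta_t=(\frac12+\frac t4,\frac12-\frac t4,0,\dots,0)$ for $|t|<1$. The topic sequence has a fixed finite support, on which its probabilities are polynomials in $t$ bounded away from zero. This is a polynomial curve satisfying Assumption 2, with constants depending only on $N$.

Theorem 2 now gives the claim. When $\kappa\ge1$, the exponential term is absorbed by the first term, because $e^{-\gamma x}\le C_\gamma\min\{1,x^{-1/2}\}$ for $x>0$. $\square$

## Appendix E: Limitations and Future Work

The results are worst-case over priors, and they assume i.i.d. examples and a known concept family. The lower bounds apply to every architecture. The learner attaining the upper bound is a statistical construction, and we do not show that it is efficient or that Transformer training finds it.

The bounds match for a fixed family, but their dependence on $d$ is not matched. The exponent $C_0$ produced by the proof is large, while Remark 6 forces only $\Gamma\gtrsim d/\log d$. We leave open whether Theorem 1 holds with $\Gamma=O(d)$, and what the gap is when $H<m^d$.
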